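\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\err}{\operatorname{err}}
\allowdisplaybreaks

\begin{document}
\title{One Secret Trust Observation per Link Suffices for Resilient Distributed Optimization on Well-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers distributed optimization among $n$ agents, almost all of which may be malicious, when each legitimate agent has weak stochastic evidence about which neighbors to trust. Existing methods need on the order of $E^{-2}$ independent trust observations per link, where $E$ is the bias of one observation. We show that repetition is unnecessary. If the legitimate subgraph has edge connectivity at least $CE^{-2}\log^3 n$, then with high probability a single observation per link lets every legitimate agent identify the legitimate set exactly and converge to the true optimal point. The topology is arbitrary and unknown, malicious agents may lie and alter what they relay, and no cryptography is used. The connectivity requirement is necessary up to logarithmic factors. The protocol keeps the observations secret and releases them one at a time, and we prove that secrecy is essential: an attacker that sees the observations defeats every single-observation protocol, even on the complete graph, once the legitimate fraction is at most $1/2-E$. The general protocol uses exponential computation and communication. For locally dense networks we also give a one-round polynomial-time protocol.
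\end{abstract}

\section{Introduction}
Robot teams, sensor networks and federated learners often minimize a sum of local objectives by exchanging messages between neighbors. A single malicious agent can steer the standard methods to an arbitrary point. Defenses that inspect only the transmitted data need a legitimate majority, and in general they do not recover the true optimum~\cite{SG}.

Cyberphysical systems have a further resource. A wireless signal or a camera image carries evidence on whether a neighbor is what it claims to be~\cite{spoof,survey}. Yemini, Nedi\'c, Goldsmith and Gil~\cite{YNGG} model this evidence as a trust value in $[0,1]$, whose mean lies above $1/2$ for a legitimate neighbor and below $1/2$ for a malicious one. They prove convergence to the true optimum for any number of malicious agents.

Their guarantee comes from averaging over time. If the means are at distance $E$ from $1/2$, classifying one link takes on the order of $E^{-2}$ independent observations. Such a supply need not exist. Observations can be costly, and an error caused by the geometry of the environment repeats itself while the agents stand still. If a binary trust value never changes, a link-by-link test may trust almost half of the malicious neighbors forever.

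We ask whether the size of the network can replace repetition. A large network holds many observations even if it has only one per link. Using them appears circular, however. An agent does not know whose reports to believe, most reports may be false, and the true ones arrive through relays that may alter them. In a graph without short cycles, no two neighbors even have a common witness.

We show that the circle can be broken on every well-connected network. What makes this possible is that \emph{the attacker does not know an observation until its owner discloses it}.

\subsection{Related work}
The trust model was developed for consensus in~\cite{TRO} and for optimization in~\cite{YNGG}. Later works treat directed graphs~\cite{directed}, geometric convergence~\cite{RP3} and intermittent attacks~\cite{dynamic}. All of them let the number of observations per link grow. A single trust value per sender is used in~\cite{HT}, where a fusion center makes one binary decision. Within this literature, the closest work is crowd vetting~\cite{crowd}, in which common neighbors vote on each link. This can make the number of observations independent of $n$. It requires many triangles, and the observations are still repeated until a link-by-link test leaves a legitimate majority among the voters.

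When all measurements are reported truthfully to a central decoder, recovery from one noisy measurement per edge is governed by the minimum cut~\cite{CSG}. Corruption detection allows false reports, but assumes a central observer, an expander and a truthful majority~\cite{AMP,Alweiss}. A dishonest majority is handled in~\cite{SVC}, where a central manager checks crowdsourced ratings against its own and recovers the good items approximately. It is also handled in~\cite{Christiano}, where online learning over a broadcast channel gives every honest group low regret. These works do not give exact identification through untrusted relays. We borrow from them the use of withheld data and of online learning. Our other tools are flooding with path labels~\cite{Dolev}, the specialist update of~\cite{FSSW}, the encoding of a hypothesis by a predictor's mistakes~\cite{FW}, and cut counting and edge sampling~\cite{KS,Karger}.

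\subsection{Paper contribution}
Let $\lambda$ be the edge connectivity of the legitimate subgraph, and let $\ell\le n$ be a known bound on the number of legitimate agents.
1)~We prove that one observation per link gives exact identification and exact optimization with probability $1-\delta$ whenever
\[\lambda E^2\ge C\log^2\ell\cdot\log(n/\delta),\]
where $C$ is a universal constant. The number of malicious agents thus enters through a single logarithm.
2)~We prove that this condition is optimal up to the factor $\log^2\ell$ in the worst case, and up to a polylogarithmic factor on each individual network.
3)~We prove that the guarantee is unattainable if the attacker sees the observations. In particular, no protocol that begins by sharing all observations attains it.
4)~We show that a polynomial-time protocol with this guarantee would solve the planted clique problem. For networks in which adjacent agents have many common neighbors, we give a polynomial-time protocol that tolerates a malicious fraction tending to one.

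\subsection{Paper organization}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the protocol. Section~\ref{sec:learn} proves that it identifies the legitimate agents, and Section~\ref{sec:conv} deduces convergence. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:poly} the polynomial-time protocol. Section~\ref{sec:concl} closes with open questions.

\section{Problem Formulation}\label{sec:model}
The agents $\mathbb{V}=\{1,\dots,n\}$ communicate in synchronous rounds over an undirected graph $\G$. Agent $i$ knows its neighbor set $\NN_i$ and which neighbor sent each message it receives. It knows nothing else about $\G$. The agents are split into a fixed unknown set $\LL$ of legitimate agents and a set $\MM$ of malicious agents. The legitimate agents seek
\begin{equation}\label{eq:obj}
x_\LL^\star=\arg\min_{x\in\XX}\frac1{|\LL|}\sum_{i\in\LL}f_i(x).
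\end{equation}

\paragraph*{Notation}
We write $\G_A$ for the subgraph induced by $A$. For $K\subset\LL$, $\cut(K)$ is the number of edges between $K$ and $\LL\setminus K$, and
$\lambda\triangleq\min_{\emptyset\ne K\subsetneq\LL}\cut(K)$. A \emph{pair} is an ordered pair of distinct agents.

\subsection{Trust values}
Agent $i\in\LL$ has $T_0\ge1$ observations $\alpha_{ij}(0),\dots,\alpha_{ij}(T_0-1)$ in $[0,1]$ of each $j\in\NN_i$, and never receives more. The main case is $T_0=1$.

\begin{assumption}\label{as:trust}
The observations of the legitimate agents are independent. For a known $E\in(0,1/2)$, the mean of $\alpha_{ij}(t)$ is at least $1/2+E$ if $j\in\LL$ and at most $1/2-E$ if $j\in\MM$.
\end{assumption}

Define the \emph{score} $z_{ij}\triangleq4E\sum_{t<T_0}(\alpha_{ij}(t)-1/2)$ and let $\theta\triangleq2T_0E^2$. Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
\begin{aligned}
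\Ex[e^{-z_{ij}}]&\le e^{-\theta}&&\text{if }j\in\LL,\\
\Ex[e^{z_{ij}}]&\le e^{-\theta}&&\text{if }j\in\MM.
\end{aligned}
\end{equation}

\textit{Discussion:} Unlike~\cite{YNGG}, we assume that a lower bound $E$ on the bias is known. The distributions are otherwise unknown and may differ between links. For $T_0=1$, no independence over time is assumed.

\subsection{The update rule of agents}
\paragraph{Legitimate agents}
Agent $i$ first computes an estimate $\widehat\LL_i$ of $\LL$, and sets $\widehat\NN_i=\NN_i\cap\widehat\LL_i$ and $d_i=|\widehat\NN_i|+1$. It then runs the iteration of~\cite{YNGG} from any $x_i(0)\in\XX$:
\begin{equation}\label{eq:dyn}
\begin{aligned}
c_i(t)&=x_i(t)+\sum_{j\in\widehat\NN_i}\frac{x_j(t)-x_i(t)}{2\max\{d_i,d_j\}},\\
x_i(t+1)&=\Pi_\XX\big(c_i(t)-\gamma(t)\nabla f_i(c_i(t))\big).
\end{aligned}
\end{equation}
Here $\Pi_\XX$ is the projection onto $\XX$ and $\gamma(t)$ is a stepsize.

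\paragraph{Malicious agents}
One attacker with unlimited computing power controls $\MM$. It knows $\G$, $\LL$, the protocol and all objective functions. It hears every message in the network, including those of the current round, before it chooses its own. It may send different messages to different neighbors.

\begin{assumption}[Secrecy]\label{as:secret}
The attacker's initial information and coin flips are independent of the observations and coin flips of the legitimate agents.
\end{assumption}

\subsection{Assumptions on connectivity and objective functions}
\begin{assumption}\label{as:conn}
The graph $\G_\LL$ is connected. The agents know $n$ and an integer $\ell$ with $\max\{2,|\LL|\}\le\ell\le n$.
\end{assumption}
One may always take $\ell=n$.
\begin{assumption}\label{as:f}
The set $\XX\subset\mathbb{R}^d$ is compact and convex. Each $f_i$, $i\in\LL$, is $\mu$-strongly convex with a Lipschitz gradient on $\XX$.
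\end{assumption}

\subsection{Research objectives}
\noindent\underline{\textbf{Objective 1}}: Find a protocol that yields $\widehat\LL_i=\LL$ for all $i\in\LL$, and hence solves~\eqref{eq:obj}, when $T_0$ is too small to classify any single link.

\noindent\underline{\textbf{Objective 2}}: Determine how much connectivity this requires, and whether it requires secrecy.

\noindent\underline{\textbf{Objective 3}}: Determine whether it can be done in polynomial time.

\section{Algorithm}\label{sec:alg}
Each agent keeps a list of guesses for $\LL$. The scores are disclosed one at a time, and the guesses bet on each score before it is disclosed. Bets are settled separately for each route along which the score arrives. A corrupted route therefore moves weight only among guesses that rely on it, and the true guess relies on none. This forces the average bets, which we call forecasts, to be accurate on legitimate routes. Few well-connected sets can agree with the same forecasts, so the list shrinks rapidly. A last batch of scores tests the remaining guesses.

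Fix $\delta\in(0,1/2]$ and define
\begin{equation}\label{eq:param}
\begin{aligned}
g&\triangleq1-e^{-\theta},&\Lambda&\triangleq\ln(n/\delta),\\
S&\triangleq\lceil\log_2\ell\rceil+1,&\rho&\triangleq g/(32\ln n).
\end{aligned}
\end{equation}
Note that $\Lambda\ge\ln4$, $S\le n$ and $\rho<1$.

\subsection{Announcements and candidates}
A \emph{route} from $i$ to $u$ is a sequence $P=(i,\dots,u)$ of at most $\ell$ distinct agents. It is \emph{clean} if it is a path of $\G_\LL$. Agent $u$ \emph{announces} a message as follows. Its own copy for the route $(u)$ is the message. In round $r=1,\dots,\ell-1$, every legitimate agent broadcasts its copies for the routes of $r$ agents. Agent $i$ takes as its copy for $(i,j,\dots,u)$ what $j$ sent for $(j,\dots,u)$. It takes a fixed default if $j\notin\NN_i$ or if $j$ sent nothing of the right format. Copies along clean routes are correct. The others may be arbitrary.

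At the start, each agent $u$ gives every neighbor $v$ an independent uniform \emph{color} $\col_u(v)\in\{1,\dots,S\}$. It sets $\col_u(v)=0$ for $v\notin\NN_u$ and announces the table $\col_u$. Then come $S$ stages. A stage has one \emph{slot} of $\ell-1$ rounds for each pair $(u,v)$, in a fixed order. In this slot of stage $s$, agent $u$ announces the real number
\begin{equation}\label{eq:release}
z^s_{uv}\triangleq\begin{cases}z_{uv}&\text{if }\col_u(v)=s,\\-\theta&\text{otherwise.}\end{cases}
\end{equation}
There is no other communication. The rest of this section describes the local computation of a fixed agent $i\in\LL$, and we omit $i$ from the notation.

For each set $A\ni i$ with $|A|\le\ell$, the agent explores $A$. Initially only $i$ is reached, with route $P_i^A=(i)$. For a reached $u$, let $\col^A_u$ be the copy of $\col_u$ along $P_u^A$. While there are a reached $u$ and an unreached $v\in A$ with $\col_u^A(v)\ne0$, the agent takes the first such pair and reaches $v$ with $P_v^A=(P_u^A,v)$. The set $A$ is a \emph{candidate} if all of it is reached. Let $\CC_0$ be the list of candidates. Induction along the exploration shows the following.
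\begin{itemize}
\item[$(\ast)$] A set $A$ with $i\in A\subseteq\LL$ is a candidate if and only if $\G_A$ is connected. In that case $P_u^A$ is clean and $\col_u^A=\col_u$ for all $u\in A$.
\end{itemize}
In particular, $\LL\in\CC_0$.

\subsection{The pruning stages}
Stage $s\le S-1$ turns $\CC_{s-1}$ into $\CC_s\subseteq\CC_{s-1}$. An empty list stays empty. For $A\in\CC_{s-1}$, define the directed graph
\[H_A\triangleq\{(u,v):u,v\in A,\ u\ne v,\ \col_u^A(v)=s\},\]
and let $y_A(u,v)\in\{0,1\}$ indicate whether $(u,v)\in H_A$.

Let $R$ be a random set that contains each pair independently with probability $\rho$. It is never drawn, and serves only to define the following quantities. If $u$ is reachable from $i$ in $H_A\cap R$, let $P_u(A,R)$ be the lexicographically first shortest directed path from $i$ to $u$ in $H_A\cap R$. For a route $P$ from $i$ to $u$, put
\[\pi_A(P)\triangleq\Pr\nolimits_R\big(u\text{ is reachable and }P_u(A,R)=P\big).\]
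For each $u$, these numbers sum to at most one. Call $A$ \emph{robust} if, with probability at least $3/4$, all of $A$ is reachable from $i$ in $H_A\cap R$.

The stage starts with weights $\nu(A)=1/|\CC_{s-1}|$ and errors $\err(A)=0$. Just before slot $(u,v)$, the agent computes, for each route $P$ from $i$ to $u$, the \emph{forecast}
\begin{equation}\label{eq:forecast}
\phi(P,v)\triangleq\frac{\sum_A\nu(A)\pi_A(P)\,y_A(u,v)}{\sum_A\nu(A)\pi_A(P)},
\end{equation}
with $0/0=0$. It adds to $\err(A)$ the amount
\begin{equation}\label{eq:err}
\sum_P\pi_A(P)\,|\phi(P,v)-y_A(u,v)|.
\end{equation}
After the slot, let $\hat z_P$ be its copy of $z^s_{uv}$ along $P$, and put
\[m_A(P)\triangleq\frac{\exp(y_A(u,v)\,\hat z_P)}{1-\phi(P,v)+\phi(P,v)\exp(\hat z_P)}.\]
The agent updates
\begin{equation}\label{eq:update}
\nu(A)\leftarrow\nu(A)\Big[1-\sum_P\pi_A(P)+\sum_P\pi_A(P)m_A(P)\Big].
\end{equation}
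The sums in~\eqref{eq:err} and~\eqref{eq:update} run over the routes from $i$ to $u$. At the end of the stage, the agent sets
\begin{equation}\label{eq:prune}
\begin{aligned}
b_s&\triangleq(\ln|\CC_{s-1}|+3\Lambda)/g,\\
\CC_s&\triangleq\{A\in\CC_{s-1}:A\text{ is robust},\ \err(A)\le b_s\}.
\end{aligned}
\end{equation}

\subsection{The verification stage}
For $A\in\CC_{S-1}$ and $K\in\CC_0$ with $K\subsetneq A$, consider the pairs $(u,v)$ with $u\in K$, $v\in A\setminus K$ and $\col_u^K(v)=S$. Let $Z(K,A)$ be the sum, over these pairs, of the copies of $z^S_{uv}$ along $P_u^K$. The set $A$ \emph{passes} if
\begin{equation}\label{eq:pass}
Z(K,A)\ge8\Lambda\quad\text{for all }K\in\CC_0\text{ with }K\subsetneq A.
\end{equation}
Algorithm~\ref{alg:main} collects the steps. It takes $O(n^2\ell\log\ell)$ rounds. Its message sizes and local computation are exponential.

\begin{algorithm}[t]
\caption{Identification protocol of agent $i\in\LL$.}\label{alg:main}
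\begin{algorithmic}
\State \textbf{Inputs:} $n$, $\ell$, $\theta$, $\delta$, $\NN_i$, $(z_{ij})_{j\in\NN_i}$.
\State \textbf{Output:} $\widehat\LL_i$.
\State Draw and announce $\col_i$, and relay the other tables;
\State Form the list $\CC_0$;
\For{$s=1,\dots,S$}
\For{each pair $(u,v)$}
\State If $s<S$, compute \eqref{eq:forecast} and \eqref{eq:err};
\State Announce \eqref{eq:release} if $u=i$, and relay otherwise;
\State If $s<S$, apply \eqref{eq:update};
\EndFor
\State If $s<S$, form $\CC_s$ by \eqref{eq:prune};
\EndFor
\State Output the union of $\{i\}$ and all $A\in\CC_{S-1}$ that pass.
\end{algorithmic}
\end{algorithm}

\section{Learning the Set of Legitimate Agents}\label{sec:learn}
Assumptions~\ref{as:trust}--\ref{as:conn} hold throughout this section, and the attack is arbitrary. We show that a pruning stage keeps $\LL$, and that it roughly halves the logarithm of the list size. Secrecy enters only through the first lemma.

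\begin{lemma}\label{lem:fresh}
Fix a slot. Let $\FF$ be generated by the colors of the legitimate agents, the attacker's initial information and coin flips, and the values announced by legitimate agents in earlier slots. All messages, lists, weights and forecasts produced before the slot are $\FF$-measurable. Given $\FF$, the scores not yet announced are independent and satisfy~\eqref{eq:mgf}.
\end{lemma}
\begin{proof}
A legitimate agent makes no use of a score before it announces it, so the first claim follows by induction over the rounds. The colors determine which scores have been announced. By Assumptions~\ref{as:trust} and~\ref{as:secret}, the scores are independent of one another, of the colors, and of the attacker's initial information and coin flips. This gives the second claim.
\end{proof}

\begin{lemma}[The true set has small error]\label{lem:keep}
Let $s\le S-1$. Conditionally on any history before stage $s$ in which $\LL\in\CC_{s-1}$, the stage ends with $\err(\LL)>b_s$ with probability at most $e^{-3\Lambda}$.
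\end{lemma}
\begin{proof}
By~\eqref{eq:forecast}, for every route $P$ and every value of $\hat z_P$,
\[\sum_A\nu(A)\pi_A(P)m_A(P)=\sum_A\nu(A)\pi_A(P).\]
Hence~\eqref{eq:update} preserves the total weight. The weights stay positive, so $0<\nu(\LL)\le1$ at all times.

Consider slot $(u,v)$. If $u\notin\LL$, then $\pi_\LL(P)=0$ for all routes to $u$, and neither $\nu(\LL)$ nor $\err(\LL)$ changes. Now let $u\in\LL$, and write $z=z^s_{uv}$ and $\sigma=2y_\LL(u,v)-1$. By $(\ast)$, $\sigma=1$ exactly when $v\in\LL$ and $\col_u(v)=s$. Lemma~\ref{lem:fresh} and~\eqref{eq:release} therefore give
\begin{equation}\label{eq:drift}
\Ex[e^{-\sigma z}\mid\FF]\le e^{-\theta}=1-g.
\end{equation}
Every route with $\pi_\LL(P)>0$ is clean, so $\hat z_P=z$ on such a route. With $x_P=|\phi(P,v)-y_\LL(u,v)|$, checking the two values of $\sigma$ gives
\[1/m_\LL(P)=1-x_P+x_Pe^{-\sigma z}.\]
Let $X=\sum_P\pi_\LL(P)x_P$. This is the increment of $\err(\LL)$, and it is $\FF$-measurable. The bracket in~\eqref{eq:update} is a convex combination of $1$ and the numbers $m_\LL(P)$. By the convexity of $t\mapsto1/t$, the slot multiplies $1/\nu(\LL)$ by at most $1-X+Xe^{-\sigma z}$. By~\eqref{eq:drift}, this factor has conditional mean at most $1-gX\le e^{-gX}$.

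It follows that $e^{g\err(\LL)}/\nu(\LL)$ is a supermartingale over the slots of the stage, with initial value $|\CC_{s-1}|$. Since $\nu(\LL)\le1$, at the end of the stage $\Ex[e^{g\err(\LL)}]\le|\CC_{s-1}|$. Markov's inequality and~\eqref{eq:prune} complete the proof.
\end{proof}

The next lemma holds for arbitrary forecasts, so the attacker has no influence on it.

\begin{lemma}[Few sets have small error]\label{lem:count}
In every execution with $\CC_{s-1}\ne\emptyset$, we have $|\CC_s|\le2n^{16\rho b_s}$.
\end{lemma}
\begin{proof}
Fix the execution, so that only $R$ is random. Let $\bar\phi(P,v)$ equal $1$ if $\phi(P,v)>1/2$ and $0$ otherwise. For $A\in\CC_s$, let $D(A,R)$ be the set of pairs $(u,v)\in R$ such that $u$ is reachable from $i$ in $H_A\cap R$ and
\[\bar\phi(P_u(A,R),v)\ne y_A(u,v).\]
A path that ends at $u$ uses no arc leaving $u$. Hence the reachability of $u$ and the path $P_u(A,R)$ are independent of the event $(u,v)\in R$. Also, $\bar\phi\ne y_A$ implies $|\phi-y_A|\ge1/2$. Summing over the pairs and using~\eqref{eq:err},
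\[\Ex_R|D(A,R)|\le2\rho\err(A)\le2\rho b_s.\]
Say that $R$ \emph{suits} $A$ if all of $A$ is reachable and $|D(A,R)|\le8\rho b_s$. By robustness and Markov's inequality, this has probability at least $1/2$. Thus some fixed $R$ suits at least half of the sets in $\CC_s$.

For this $R$, we claim that $D(A,R)$ determines the suited set $A$. We reconstruct $H_A\cap R$ by distance from $i$. Suppose that we know all arcs leaving the vertices at distance less than $r$, which is vacuous for $r=0$. A path of length $r$ from $i$ uses only such arcs. We therefore know each vertex $u$ at distance $r$, together with $P_u(A,R)$. For $(u,v)\in R$, the value $y_A(u,v)$ equals $\bar\phi(P_u(A,R),v)$ if $(u,v)\notin D(A,R)$, and equals the other bit otherwise. So we also know all arcs leaving the vertices at distance $r$. By induction we recover the reachable set, which is $A$.

There are fewer than $n^2$ pairs, so there are at most $(n^2)^{8\rho b_s}$ sets of at most $8\rho b_s$ pairs. Hence $|\CC_s|/2\le n^{16\rho b_s}$.
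\end{proof}

\begin{corollary}\label{cor:list}
In every execution, $|\CC_{S-1}|\le e^{5\Lambda}$.
\end{corollary}
\begin{proof}
We may assume that no list is empty. Let $h_s=\ln|\CC_s|$. Lemma~\ref{lem:count} and~\eqref{eq:param} give
\[h_s\le\ln2+\tfrac12(h_{s-1}+3\Lambda)\le\tfrac12h_{s-1}+2\Lambda.\]
Since $h_0\le\ell\ln n$ and $2^{S-1}\ge\ell$, we get $h_{S-1}\le\ln n+4\Lambda\le5\Lambda$.
\end{proof}

Connectivity is needed only to make $\LL$ robust and to let it pass the last test. For this we use a standard bound, proved in Appendix~\ref{app:cuts}.

\begin{lemma}\label{lem:cuts}
If $|\LL|\ge2$ and $\ell^4e^{-x\lambda}\le1/2$, then
$\sum_{\emptyset\ne K\subsetneq\LL}e^{-x\cut(K)}\le4\ell^4e^{-x\lambda}$.
\end{lemma}

\begin{theorem}[Exact identification]\label{thm:main}
Let Assumptions~\ref{as:trust}--\ref{as:conn} hold. Under every attack, Algorithm~\ref{alg:main} has the following properties.
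\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $\widehat\LL_i\subseteq\LL$ for all $i\in\LL$.
\item[(b)] If
\begin{equation}\label{eq:cond}
\lambda\big(1-e^{-2T_0E^2}\big)\ge512\,S\ln\ell\cdot\ln(n/\delta),
\end{equation}
then with probability at least $1-\delta$, $\widehat\LL_i=\LL$ for all $i\in\LL$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $i\in\LL$ and condition on the history before stage $S$. Let $A\in\CC_{S-1}$ contain a malicious agent, and let $K$ be the component of $i$ in $\G_{A\cap\LL}$. By $(\ast)$, $K$ is a candidate with clean routes and true colors, and $K\subsetneq A$. Every neighbor of $K$ in $A\setminus K$ is malicious. Hence $Z(K,A)$ is a sum of true scores of malicious neighbors, none of them announced before stage $S$. Lemma~\ref{lem:fresh} gives $\Ex[e^{Z(K,A)}]\le1$, so $A$ passes with probability at most $e^{-8\Lambda}$. By Corollary~\ref{cor:list} and a union bound over $A$ and $i$, the conclusion of (a) fails with probability at most $ne^{-3\Lambda}\le\delta/8$.

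(b) By (a), we may assume $|\LL|\ge2$, and it suffices to show that at every legitimate agent $\LL$ survives the pruning and passes. Since $g\le\min\{1,\theta\}$, $\ln\ell\ge\ln2$ and $\Lambda\ge\ln n$, condition~\eqref{eq:cond} implies
\begin{equation}\label{eq:three}
\frac{\lambda}{8S}\ge44\Lambda,\qquad\frac{\rho\lambda}{2S}\ge8\ln\ell,\qquad\frac{\theta\lambda}{2S}\ge44\Lambda.
\end{equation}
Call the coloring \emph{balanced} if, for every $\emptyset\ne K\subsetneq\LL$ and every $s\in\{1,\dots,S\}$, at least $\cut(K)/(2S)$ pairs $(u,v)\in K\times(\LL\setminus K)$ have $\col_u(v)=s$. By the Chernoff bound and Lemma~\ref{lem:cuts}, the coloring is unbalanced with probability at most
\[S\sum_Ke^{-\cut(K)/(8S)}\le4n^5e^{-44\Lambda}\le\delta/8.\]
Condition on a balanced coloring.

Consider a pruning stage at agent $i$. If some agent of $\LL$ is unreachable in $H_\LL\cap R$, then $R$ misses all arcs of $H_\LL$ that leave some nonempty $K\subsetneq\LL$. By Lemma~\ref{lem:cuts} and~\eqref{eq:three}, this has probability at most
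\[\sum_Ke^{-\rho\cut(K)/(2S)}\le4\ell^{-4}\le1/4.\]
Thus $\LL$ is robust in every stage and at every legitimate agent. By Lemma~\ref{lem:keep}, the probability that some legitimate agent discards $\LL$ in some stage is at most $n^2e^{-3\Lambda}\le\delta/8$.

Finally, for $\emptyset\ne K\subsetneq\LL$, let $Z_K$ be the sum of the scores of color $S$ from $K$ to $\LL\setminus K$. By $(\ast)$, every value $Z(K,\LL)$ that a legitimate agent computes equals $Z_K$. By~\eqref{eq:mgf}, Markov's inequality and Lemma~\ref{lem:cuts}, some $Z_K$ is below $8\Lambda$ with probability at most
\[e^{8\Lambda}\sum_Ke^{-\theta\cut(K)/(2S)}\le4n^4e^{-36\Lambda}\le\delta/8.\]
The four failure probabilities sum to less than $\delta$.
\end{proof}

\textit{Discussion:} We have $1-e^{-2T_0E^2}\ge\min\{T_0E^2,1/2\}$. So one observation per link suffices when $\lambda E^2\ge512S\Lambda\ln\ell$. For $\ell=n$ and $\delta=1/n$, this is the condition $\lambda\ge CE^{-2}\log^3n$. More generally, if $\lambda\ge1024S\Lambda\ln\ell$, it suffices to take
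\begin{equation}\label{eq:T0}
T_0=\left\lceil\frac{512S\Lambda\ln\ell}{\lambda E^2}\right\rceil.
\end{equation}
For smaller $\lambda$, testing the sign of each score with $T_0=\lceil\Lambda/E^2\rceil$ classifies all links with probability at least $1-\delta$, by~\eqref{eq:mgf}. This is within a factor $O(\Lambda)$ of~\eqref{eq:T0}. We have not optimized the constants.

\section{Convergence to the Optimal Point}\label{sec:conv}
Exact identification removes the attack entirely, so every attack-free guarantee carries over.

\begin{theorem}[Convergence to the optimal point]\label{thm:conv}
Let Assumptions~\ref{as:trust}--\ref{as:f} and condition~\eqref{eq:cond} hold. Let the agents run Algorithm~\ref{alg:main} and then~\eqref{eq:dyn} with $\gamma(t)=4/(\mu(t+2))$. Under every attack, with probability at least $1-\delta$,
\[\frac1{|\LL|}\sum_{i\in\LL}\|x_i(t)-x_\LL^\star\|^2\le\frac{C_\LL}{t}\quad\text{for all }t\ge1,\]
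where $C_\LL$ depends only on $\XX$, $\mu$, $\G_\LL$ and $(f_i)_{i\in\LL}$.
\end{theorem}
\begin{proof}
On the event of Theorem~\ref{thm:main}(b), $\widehat\NN_i=\NN_i\cap\LL$ for all $i\in\LL$. Then~\eqref{eq:dyn} is the attack-free iteration on $\G_\LL$. For that iteration on a connected graph, under Assumption~\ref{as:f} and with this stepsize, the displayed bound follows from~\cite[Theorem~1]{YNGG} with $\epsilon=1/2$.
\end{proof}

The same argument applies to any other method in place of~\eqref{eq:dyn}, including linearly convergent ones. It needs no bound on the malicious inputs.

\section{Lower Bounds}\label{sec:lower}
We state the lower bounds for identification, and allow $\widehat\LL_i$ to depend on the whole infinite history of agent $i$. They then apply to optimization as well. Indeed, take $\XX=[0,1]$ and $f_j(x)=(x-\xi_j)^2/2$, where $\xi_1,\dots,\xi_n\in[0,1]$ are linearly independent over the rationals. Then $x_\LL^\star$ determines $\LL$, so iterates that converge to it identify $\LL$.

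In the first two subsections, $E\le1/4$ and the observations are Bernoulli, with mean $p=1/2+E$ for legitimate neighbors and $q=1/2-E$ for malicious ones. The Kullback--Leibler divergence between these laws is at most their chi-square divergence, which is $\chi\triangleq(p-q)^2/(pq)\le22E^2$.

\subsection{Necessity of connectivity}
\begin{theorem}\label{thm:lower}
(a) Fix any $\G$ and $\LL$ with $\G_\LL$ connected and $|\LL|\ge2$, and let $\delta<1/2$. Suppose that a protocol has property (a) of Theorem~\ref{thm:main} whenever the legitimate set is a connected subset of $\LL$. Suppose also that, when the legitimate set is $\LL$, all its members output $\LL$ with probability at least $1-\delta$ under every attack. Then
\[22\lambda T_0E^2\ge(1-2\delta)\ln\frac{1-\delta}{\delta}.\]
(b) Let $\G$ be complete and $1\le\lambda\le n-2$. Suppose that, for every $\LL\ni1$ of size $\lambda+1$ and every attack, agent $1$ outputs $\LL$ with probability at least $1/2$. Then
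\[22\lambda T_0E^2\ge\tfrac12\ln(n-\lambda)-\ln2.\]
\end{theorem}
\begin{proof}
(a) Let $K$ be a side of a minimum cut of $\G_\LL$, so that $\G_K$ is connected, and let $i\in K$. We compare two instances, in both of which the agents outside $\LL$ are silent. In the first, the legitimate set is $\LL$. In the second it is $K$, and the agents of $\LL\setminus K$ run the protocol on simulated observations with the laws of the first instance. The instances differ only in the laws of the $\lambda T_0$ observations that $K$ makes of $\LL\setminus K$. Their divergence is thus at most $\lambda T_0\chi$. The event $\widehat\LL_i=\LL$ has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. The data processing inequality gives the claim.

(b) Let $K=\{1,\dots,\lambda\}$ and $\LL=K\cup\{J\}$, with $J$ uniform outside $K$. Each malicious agent $j$ runs the protocol on observations simulated as if the legitimate set were $K\cup\{j\}$. The joint law of all true and simulated observations then differs from a law that does not depend on $J$ only in the $\lambda T_0$ observations that $K$ makes of $J$. So the mutual information between $J$ and the execution is at most $\lambda T_0\chi$. By Fano's inequality, the success probability is at most $(\lambda T_0\chi+\ln2)/\ln(n-\lambda)$.
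\end{proof}

For $\delta\le1/4$, part (a) and the discussion of~\eqref{eq:T0} determine the number of observations needed per link on every network. It is $\max\{1,1/(\lambda E^2)\}$, up to a factor polylogarithmic in $n/\delta$. Part (b) shows that the factor $\ln n$ in~\eqref{eq:cond} cannot be removed.

\subsection{Necessity of secrecy}
\begin{theorem}\label{thm:secret}
Let $\G$ be complete. Let agent $1$ be legitimate, and let each other agent be legitimate independently with probability $\kappa\in(0,1/2]$. An attacker that sees the observations of agent $1$ can ensure, for every protocol, that
\[\Pr(\widehat\LL_1=\LL)\le\tfrac12+(1-\kappa)^{n-1}+\varepsilon,\]
where $\varepsilon=2\kappa^2n\,e^{22T_0E^2}$. If $T_0=1$ and $\kappa\le1/2-E$, the bound holds with $\varepsilon=0$.
\end{theorem}
\begin{proof}
Let $Y_j\in\{0,1\}^{T_0}$ collect agent $1$'s observations of $j$. Denote its law by $\mathsf P$ if $j$ is legitimate and by $\mathsf Q$ otherwise. Put $A=\LL\setminus\{1\}$. The attacker places each malicious $j$ in a decoy set $B$, independently, with probability
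\[\min\Big\{1,\frac{\kappa\mathsf P(Y_j)}{(1-\kappa)\mathsf Q(Y_j)}\Big\}.\]
The members of $B$ run the protocol on observations simulated as if the legitimate set were $\{1\}\cup B$. The other malicious agents are silent. For each $j\ne1$ and each $y$,
\begin{align*}
\Pr(j\in A,\,Y_j=y)&=\kappa\mathsf P(y),\\
\Pr(j\in B,\,Y_j=y)&=\min\{\kappa\mathsf P(y),(1-\kappa)\mathsf Q(y)\},
\end{align*}
independently over $j$. Call $y$ \emph{ordinary} if these two numbers agree. Let $\Omega$ be the event that $Y_j$ is ordinary for all $j\in A\cup B$.

On $\Omega$, exchanging $A$ and $B$ preserves the probability of $(A,B,Y)$. It also preserves the conditional law of the execution given $(A,B,Y)$. Hence the events $\Omega\cap\{\widehat\LL_1=\{1\}\cup A\}$ and $\Omega\cap\{\widehat\LL_1=\{1\}\cup B\}$ are equally likely. They can occur together only if $A=\emptyset$. Therefore
\[\Pr(\widehat\LL_1=\LL)\le\tfrac12+\tfrac12\Pr(\Omega^c)+\tfrac12(1-\kappa)^{n-1}.\]
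If $T_0=1$ and $\kappa\le q$, then $\kappa p\le(1-\kappa)q$, so every $y$ is ordinary and $\Pr(\Omega^c)=0$. In general, the ratio $\mathsf P/\mathsf Q$ has mean $(1+\chi)^{T_0}$ under $\mathsf P$. By Markov's inequality, the values that are not ordinary have $\mathsf P$-probability at most $2\kappa e^{\chi T_0}$. A union bound over $j$ and over the two sets gives $\Pr(\Omega^c)\le4\kappa^2ne^{\chi T_0}\le2\varepsilon$.
\end{proof}

\textit{Discussion:} With one exposed observation per link, a legitimate fraction of $1/2-E$ is already too small, however large the network is. With one secret observation per link and fixed $E$, a fraction $O(\log^3n/n)$ is enough on the same graph. For a second comparison, take $\kappa=n^{-2/3}$ and $E=n^{-1/7}$. For large $n$, one secret observation per link suffices by Theorem~\ref{thm:main}. Even with $n^{2/7}\ln n/70$ exposed observations per link, the success probability is at most $1/2+o(1)$. Without secrecy, cooperation here saves only a constant factor over the link-by-link test.

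Theorem~\ref{thm:secret} also applies under Assumption~\ref{as:secret} to every protocol that begins by broadcasting all observations, because the attacker hears them before it speaks.

\subsection{A computational obstacle}
The planted clique conjecture asserts that, for $c<1/2$, no polynomial-time algorithm finds with constant probability a random clique of size $\lceil n^{c}\rceil$ planted in the random graph $G(n,1/2)$.

\begin{proposition}\label{prop:clique}
Under this conjecture, no polynomial-time protocol has property (b) of Theorem~\ref{thm:main}, even on the complete graph with $T_0=1$, $E=0.07$ and $\delta=1/3$.
\end{proposition}
\begin{proof}
We use the cloning step of~\cite{BBH}. Take a graph with a planted clique $\LL$ of size $\lceil n^{1/3}\rceil$. For each edge $\{u,v\}$, set $(\zeta_{uv},\zeta_{vu})=(1,1)$. For each non-edge, draw two independent Bernoulli$(1/\sqrt2)$ bits conditioned on not both being $1$. Given $\LL$, all bits are independent, with mean $1$ inside $\LL$ and $1/\sqrt2$ elsewhere. Let $\alpha_{uv}$ be $\zeta_{uv}$ times an independent Bernoulli$(0.6)$ bit. The means are now $0.6$ and $0.6/\sqrt2<0.43$, so Assumption~\ref{as:trust} holds.

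Simulate the protocol at all $n$ agents with these observations. The behavior of the agents outside $\LL$ is an attack that satisfies Assumption~\ref{as:secret}, and~\eqref{eq:cond} holds for large $n$. With probability at least $2/3$, one of the $n$ outputs is the planted clique.
\end{proof}

\section{A Polynomial-Time Protocol for Locally Dense Networks}\label{sec:poly}
Proposition~\ref{prop:clique} leaves room for efficient protocols when the legitimate agents are not too rare. In this section $T_0=1$, and the means are homogeneous as in~\cite{YNGG}. They equal known values $p\ge1/2+E$ for legitimate neighbors and $q\le1/2-E$ for malicious ones. Let $1\le\tau\le\Delta$ be known. Suppose that each legitimate agent has at most $\Delta$ neighbors, and that any two adjacent legitimate agents have at least $\tau$ common legitimate neighbors. A condition of this type is used in~\cite{crowd}.

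Put $a_{uv}\triangleq(\alpha_{uv}(0)-q)/(p-q)$ and $M\triangleq1/(2E)$. Then $a_{uv}$ has mean $1$ if $v\in\LL$ and mean $0$ otherwise. It lies in an interval of length at most $M$ that contains $0$. For each neighbor $v$, agent $u$ flips a fair coin to decide whether to \emph{publish} $a_{uv}$ or \emph{keep} it. It broadcasts the published values in one round.

Agent $i$ now fits a linear classifier to the reports, with its kept observations as noisy labels. Let $K$ be the set of neighbors whose observations it kept. For $u\in K$ and $j\in\NN_i$, let $r_{uj}$ be the value that $u$ published about $j$, truncated to $[-M,M]$, or $0$ if there is none. For $w\in[0,1]^K$, define
\begin{gather*}
V_j(w)\triangleq\sum_{u\in K}w_ur_{uj},\qquad U_j(w)\triangleq\frac{8V_j(w)}{\tau}-\frac12,\\
F(w)\triangleq\sum_{j\in K}\big[\psi(U_j(w))-a_{ij}U_j(w)\big],
\end{gather*}
where $\psi(x)\triangleq\int_0^x\min\{1,\max\{0,t\}\}\,dt$. This is a matching loss in the sense of~\cite{AHW}, and it is convex in $w$. The agent finds in polynomial time a point $\hat w$ with $F(\hat w)\le\min F+1$. It then outputs
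\begin{align*}
W&\triangleq\{j\in K:V_j(\hat w)>\tau/8\},\\
\widehat\NN_i&\triangleq\Big\{j\in\NN_i:\sum_{u\in W}r_{uj}>\tau/8\Big\}.
\end{align*}

\begin{theorem}\label{thm:poly}
In this setting, let Assumptions~\ref{as:trust} and~\ref{as:secret} hold, and let
\[\tau\ge12\,E^{-3/2}\Delta^{3/4}\big(\ln(3n^2/\delta)\big)^{1/4}.\]
Under every attack, with probability at least $1-\delta$, $\widehat\NN_i=\NN_i\cap\LL$ for all $i\in\LL$.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Under Assumptions~\ref{as:conn} and~\ref{as:f}, convergence follows as in Theorem~\ref{thm:conv}. For fixed $E$, the legitimate fraction of each neighborhood may be as small as $O((\log(n/\delta)/\Delta)^{1/4})$.

\section{Conclusions}\label{sec:concl}
Trust-based resilience does not depend on averaging observations over time. On any network whose legitimate part is sufficiently connected, one weak observation per link gives exact distributed optimization against an overwhelming malicious majority. The observations must be hidden from the attacker, and they cannot all be disclosed at the start. The order in which trust is shared is therefore part of the design of a resilient system.

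Three questions remain open. The first is whether the factor $\log^2\ell$ in~\eqref{eq:cond} is needed. The second is whether the general guarantee can be attained with messages of polynomial size. The third is which networks without many triangles admit a polynomial-time protocol.

\appendices
\section{}\label{app:cuts}
\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
We use the following result of~\cite{KS}. For each integer $a\ge1$, a connected graph with at most $\ell$ vertices and edge connectivity $\lambda$ has at most $\ell^{2a}$ cuts of size at most $a\lambda$. Each cut corresponds to two sets $K$. Grouping the sets with $a\lambda\le\cut(K)<(a+1)\lambda$ bounds the sum by
\[\sum_{a\ge1}2\ell^{2(a+1)}e^{-xa\lambda}\le2\sum_{a\ge1}(\ell^4e^{-x\lambda})^a\le4\ell^4e^{-x\lambda}.\qedhere\]
\end{proof}

\section{}\label{app:poly}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\Gamma=\ln(3n^2/\delta)\ge1$. The hypothesis reads
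\begin{equation}\label{eq:tau}
\tau^2\ge1152\,M^3\Delta^{3/2}\sqrt\Gamma.
\end{equation}
Since $\tau\le\Delta$ and $M\ge1$, it gives $\sqrt\Delta\ge1152\sqrt\Gamma$. Hence $\tau^2\ge128M^2\Delta\Gamma$ and $\tau>1152M$.

Fix $i\in\LL$. Let $y_j$ indicate whether $j\in\LL$, and let $w^\star$ be the indicator vector of $K\cap\LL$. For $j\in\NN_i$, $V_j(w^\star)$ has one term for each $u\in\NN_i\cap\NN_j\cap\LL$. The term equals $a_{uj}$ if $i$ keeps $a_{iu}$ and $u$ publishes $a_{uj}$, and equals $0$ otherwise. These at most $\Delta$ terms are independent. Each has mean $y_j/4$ and range at most $M$. By Hoeffding's inequality, except with probability $\exp(-\tau^2/(128M^2\Delta))\le e^{-\Gamma}$,
\begin{equation}\label{eq:margin}
\begin{aligned}
V_j(w^\star)&\ge3\tau/16&&\text{if }j\in\LL,\\
V_j(w^\star)&\le\tau/16&&\text{if }j\in\MM.
\end{aligned}
\end{equation}

Next, condition on all coin flips, the attacker's initial information and all published values. This fixes $K$ and every $r_{uj}$. By Assumption~\ref{as:secret}, the variables $a_{ij}-y_j$, $j\in K$, remain independent and centered. For each $u\in K$, Hoeffding's inequality gives, except with probability $2e^{-\Gamma}$,
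\begin{equation}\label{eq:noise}
\Big|\sum_{j\in K}(a_{ij}-y_j)r_{uj}\Big|\le M^2\sqrt{\Delta\Gamma}.
\end{equation}
By a union bound, \eqref{eq:margin} and~\eqref{eq:noise} hold for all $i$, $j$ and $u$ with probability at least $1-3n^2e^{-\Gamma}=1-\delta$. Assume that they hold.

Let $F_0$ be $F$ with $y_j$ in place of $a_{ij}$. From $F(\hat w)\le F(w^\star)+1$, \eqref{eq:noise} and~\eqref{eq:tau},
\begin{align*}
&F_0(\hat w)-F_0(w^\star)\\
&\quad\le1+\frac8\tau\sum_{u\in K}(\hat w_u-w_u^\star)\sum_{j\in K}(a_{ij}-y_j)r_{uj}\\
&\quad\le1+\frac{8M^2\Delta^{3/2}\sqrt\Gamma}{\tau}\le1+\frac{\tau}{144M}.
\end{align*}
The function $\psi(x)$ is minimal on $x\le0$ and exceeds its minimum by at least $1/8$ on $x\ge1/2$. The function $\psi(x)-x$ is minimal on $x\ge1$ and exceeds its minimum by at least $1/8$ on $x\le1/2$. By~\eqref{eq:margin}, $w^\star$ minimizes every summand of $F_0$. Each $j$ in the symmetric difference of $W$ and $K\cap\LL$ therefore contributes at least $1/8$ to $F_0(\hat w)-F_0(w^\star)$, and no $j$ contributes a negative amount. So this symmetric difference has at most $8+\tau/(18M)<\tau/(16M)$ elements.

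It follows that $\sum_{u\in W}r_{uj}$ differs from $V_j(w^\star)$ by less than $\tau/16$ for every $j\in\NN_i$. By~\eqref{eq:margin}, it exceeds $\tau/8$ exactly when $j\in\LL$.
\end{proof}

\end{document}
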